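\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\IR}{\mathbb R}
\newcommand{\IL}{\mathbb L}
\newcommand{\E}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\sM}{\mathcal M}
\newcommand{\sK}{\mathcal K}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\sO}{\mathcal O}
\newcommand{\rR}{\mathrm R}
\newcommand{\one}{\mathds 1}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{The price of choosing the ridge parameter in multiplicative deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ridge density estimator for multiplicative measurement errors tolerates zeros of the Mellin transform of the error, but the oracle inequality of Brenner Miguel (2021) excludes them. We determine how far that inequality extends. Under boundedness and moment conditions, an explicit criterion decides whether the Goldenshluger--Lepski rule satisfies it or attains no polynomial rate at any density. We then consider errors with a tail bound whose Mellin transform decays polynomially and has separated zeros of a common integer order. At the development point $c=1$ we find the exact order of the factor by which every estimator must miss the ridge oracle in the worst case. It is constant for ridge exponents below a critical value and $\log n$ above it. At the critical value it depends on the sum of the reciprocals of the zeros. A fully data-driven ridge parameter attains these orders. For $c\neq1$ a variant of it loses only a constant factor for every exponent, uniformly over densities with $\E(X^{2(c-1)})$ bounded above and $\E(X^{c-1})$ bounded away from zero.
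\end{abstract}

\begin{keyword}
Density estimation \sep multiplicative measurement errors \sep ridge estimator \sep oscillatory errors \sep oracle inequality \sep lower bound
\MSC[2020] Primary 62G05 \sep secondary 62G07, 62C20
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{i}

Let $X$ and $U$ be independent positive random variables with densities $f$ and $g$. We observe i.i.d.\ copies $Y_1,\dots,Y_n$ of $Y=XU$, know $g$, and wish to estimate $f$. For this problem Brenner Miguel \cite{BM} proposed a ridge estimator. It inverts the Mellin transform $\sM_c[g]$ where its modulus exceeds the ridge $k^{-1}(1+|t|)^{\xi}$, and damps the inversion elsewhere. Its advantage over the spectral cut-off of \cite{BCJ} is that $\sM_c[g]$ may have zeros. However, the oracle inequality for a data-driven $k$, Theorem~3 of \cite{BM}, is proved only for $\xi=0$ and under the assumption \textbf{[G1]} that $|\sM_c[g](t)|$ is of exact order $(1+|t|)^{-\gamma}$. In that case the spectral cut-off does equally well.

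We ask whether the advantage of the ridge survives when $k$ must be chosen from the data. For the Goldenshluger--Lepski rule of \cite{BM}, Theorem~\ref{thm:gl} gives a sharp criterion, under the moment condition of \cite{BM} and a slightly stronger boundedness condition on $g$.

Our main results concern all estimators. Suppose that $\sM_c[g]$ decays with degree $\gamma$ and has separated zeros of order $\mu\in\mathbb N$, and that $g$ obeys a tail bound; this is assumption \textbf{[G3]} below. Put
\[
\xi_*:=\frac{\mu+\gamma}{2\mu-1}.
\]
At $c=1$, the smallest possible factor in an oracle inequality has order $1$ if $\xi<\xi_*$ and order $\log n$ if $\xi>\xi_*$. We also determine its order for $\xi=\xi_*$, and its dependence on logarithmic tail bounds for $\log X$ (Corollary~\ref{cor:price}). Under \textbf{[G3]} the obstruction is particular to $c=1$. At any other development point, the moment needed to bound the variance of the ridge estimator already removes it, provided $\E(X^{c-1})$ stays away from zero (Theorem~\ref{thm:c}).

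\subsection{Related works}

The closest work besides \cite{BM} is that of Hall and Meister \cite{HM}, who introduced this ridge estimator for additive errors. After taking logarithms, their model is our case $c=1$. The exponent $\xi_*$ appears in their eq.~(4.6): for equally spaced zeros and sufficiently smooth densities, they obtain the optimal rate $n^{-1/(2\mu)}$ with exponents above $\xi_*$. Their Theorem~4.4 shows that cross-validation is asymptotically exact, but under conditions that include $\xi<(2\mu+\gamma)/(4\mu-1)$, a value below $\xi_*$. Our upper bounds hold only up to constants, but cover all exponents. Our lower bound shows that a uniform oracle inequality is impossible for the exponents which they use to obtain $n^{-1/(2\mu)}$.

The effect of zeros on minimax rates, and its dependence on the tails of the density, is studied in \cite{Me,BG,GK}. The oracle inequality of \cite{GK} concerns the pointwise risk, for which a logarithmic loss is classical \cite{Le}. For the $\IL^2$-risk, such losses are known in severely ill-posed sequence models \cite{Ts,CGLT}, and enlarged penalties for super smooth errors go back at least to \cite{CRT}. Here the loss occurs with polynomial decay, for example when $\log U$ is uniform. Lacour and Massart \cite{LM} proved that the Goldenshluger--Lepski rule fails in direct density estimation if its constant is too small. The failure in Theorem~\ref{thm:gl} occurs for every constant.

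Several of our tools are borrowed. The asymmetric two-point argument is that of \cite{Le,BL}. Perturbing a band-limited density near a zero follows the minimax lower bound of \cite{HM}. Block thresholding for inverse problems is used in \cite{CGLT}, and local polynomial approximation near zeros in \cite{Me}. The proof of Theorem~\ref{thm:gl}(i) follows \cite{BM}, with a variance bound of large sieve type \cite{Ga} as the additional ingredient.

\subsection{Organisation}

The remainder of Section~\ref{i} fixes the notation. Section~\ref{ot} contains the criterion for the Goldenshluger--Lepski rule and the lower bounds. In Section~\ref{dd} we construct a rule that matches them. Auxiliary inequalities and all proofs are in the Appendix.

\subsection{The ridge estimator and its oracle}

Fix $c\in\IR$ and write $a:=c-1$ and $\br t:=1+|t|$. The loss is given by $\|h\|_{x^{2c-1}}^2:=\int_0^\infty|h(x)|^2x^{2c-1}dx$, while $\|\cdot\|$ denotes the norm of $\IL^2(\IR)$. The Mellin transform $\sM_c[h](t):=\int_0^\infty x^{a+it}h(x)dx$ extends to $\IL^2(\IR_+,x^{2c-1})$ with $\|\sM_c[h]\|^2=2\pi\|h\|^2_{x^{2c-1}}$.

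Throughout, $f$ is a density in $\IL^2(\IR_+,x^{2c-1})$ and $\sigma_c:=\E(Y^{2a})<\infty$. We abbreviate $\theta:=\sM_c[f]$ and $\varphi:=\sM_c[g]$. The empirical transform $\widehat\sM_c(t):=n^{-1}\sum_jY_j^{a+it}$ has mean $\theta(t)\varphi(t)$. As in \cite{BM}, we assume
\begin{equation}
\varphi(t)\neq0\quad\text{for almost every }t\in\IR,\tag*{\textbf{[G-1]}}
\end{equation}
and fix $\xi,r\ge0$ with $|\varphi|^{r+1}\br\cdot^{-\xi(r+2)}\in\IL^1(\IR)\cap\IL^2(\IR)$. The ridge estimator is
\[
\widehat f_k:=\sM_c^{-1}[\rR_k\widehat\sM_c],\qquad
\rR_k(t):=\frac1{\varphi(t)}\min\Big(1,\frac{k|\varphi(t)|}{\br t^\xi}\Big)^{r+2},
\]
where $\rR_k=0$ at the zeros of $\varphi$. Outside $G_k:=\{t:k|\varphi(t)|<\br t^\xi\}$ we have $\rR_k=1/\varphi$. Set
\[
w(k):=\|\rR_k\|^2,\qquad V(k):=\sigma_cw(k)/n,\qquad\sK_n:=\{k\in\mathbb N:w(k)\le n\}=\{1,\dots,K_n\}.
\]
We always take $n\ge\max(3,w(1))$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $g,c,\xi,r$. Since $|\rR_k|$ is nondecreasing in $k$, $|\rR_{2k}|\le2^{r+2}|\rR_k|$ and $w(k)\to\infty$, we have $w(K_n)\asymp n$.

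Proposition~1 of \cite{BM} states that $2\pi\E_f\|\widehat f_k-f\|^2_{x^{2c-1}}\le\|\one_{G_k}\theta\|^2+V(k)$. The benchmark in Theorem~3 of \cite{BM} is accordingly the \textit{oracle bound}
\[
\sO_n(f):=\min_{k\in\sK_n}\big(\|\one_{G_k}\theta\|^2+V(k)\big).
\]
A lower bound relative to $\sO_n(f)$ therefore also holds relative to the risk of the best ridge estimator.

\section{Oracle theory}\label{ot}

\subsection{General error densities}

Let $J_j:=[j,j+1)$ for $j\in\mathbb Z$ and $q_c(u):=e^{(2c-1)u}g(e^u)$. In \cite{BM} the function $q_c$ is bounded and integrable. We ask slightly more, namely
\begin{equation}
\sum_{j\in\mathbb Z}\operatorname*{ess\,sup}_{J_j}q_c<\infty.\tag*{\textbf{[G2]}}
\end{equation}
With $\widehat\sigma_c:=n^{-1}\sum_jY_j^{2a}$, $\widehat V(k):=2\widehat\sigma_cw(k)/n$ and $\chi_2\ge\chi_1>0$, the Goldenshluger--Lepski rule is
\[
\widehat k\in\operatorname*{arg\,min}_{k\in\sK_n}\big(\widehat A(k)+\chi_2\widehat V(k)\big),\qquad
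\widehat A(k):=\max_{k'\in\sK_n}\big(\|\widehat f_{k'}-\widehat f_{k'\wedge k}\|^2_{x^{2c-1}}-\chi_1\widehat V(k')\big)_+.
\]
(The definition of $\widehat A$ is printed in \cite{BM} with $\widehat V(k)$. We use $\widehat V(k')$, as the proof there does.) The behaviour of this rule depends on the \textit{effective dimension}
\[
d(k):=\frac{\|\rR_k\|^2}{\|\rR_k\|_*^2}\ge1,\qquad\text{where}\quad\|F\|_*^2:=\max_{j\in\mathbb Z}\int_{J_j}|F(t)|^2dt.
\]
It measures how many unit intervals of frequencies share the variance.

\begin{theorem}[Criterion for the Goldenshluger--Lepski rule]\label{thm:gl}
Assume \textbf{[G-1]}, \textbf{[G2]} and $\E(Y^{5a})<\infty$, and consider the condition
\begin{equation}\label{eq:crit}
\inf_{k\in\mathbb N}\frac{d(k)}{\log(e+w(k))}>0.
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:crit} holds, there is $\chi_0=\chi_0(g,c,\xi,r)$ such that for $\chi_2\ge\chi_1\ge\chi_0$,
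\begin{equation}\label{eq:oracle}
\E_f\|\widehat f_{\widehat k}-f\|^2_{x^{2c-1}}\le C_1\sO_n(f)+C_2/n.
\end{equation}
The constants do not depend on $n$. Moreover, $C_1$ does not depend on $f$, and $C_2$ depends on $f$ only through $\sigma_c$ and $\E(Y^{5a})$.
\item[(ii)] If \eqref{eq:crit} fails, then for all $\chi_2\ge\chi_1>0$, every such $f$ and every $\varepsilon>0$,
\[
\limsup_{n\to\infty}n^\varepsilon\,\E_f\|\widehat f_{\widehat k}-f\|^2_{x^{2c-1}}=\infty.
\]
If even $\liminf_kd(k)<\infty$, then $\widehat f_{\widehat k}$ is inconsistent at every such $f$.
\end{enumerate}
\end{theorem}

For $c=1$ there are densities whose Mellin transform is supported in a small neighbourhood of the origin. They satisfy $\sO_n(f)=O(1/n)$, so in this case \eqref{eq:crit} is necessary and sufficient for \eqref{eq:oracle}.

\subsection{Noise assumption}

We now turn to the errors for which the ridge approach was designed. Let $\gamma>0$ and $\mu\in\mathbb N$, and let $\sZ\subset\IR$ be a nonempty set whose points have mutual distances bounded away from zero. With $s(t):=1\wedge\operatorname{dist}(t,\sZ)$ we assume
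\begin{equation}
|\varphi(t)|\asymp\br t^{-\gamma}s(t)^\mu\quad\text{and}\quad q_c(u)\lesssim\br u^{-\mu-2},\qquad t,u\in\IR.\tag*{\textbf{[G3]}}
\end{equation}
This implies \textbf{[G-1]} and \textbf{[G2]}. It also implies $\E(U^a|\log U|^\mu)<\infty$, so that $\varphi\in C^\mu$ and the derivatives of $\varphi$ of order less than $\mu$ vanish on $\sZ$. The set $\sZ$ is symmetric and does not contain $0$. We denote its least positive element by $\zeta$ and put
\[
H(T):=1+\sum_{z\in\sZ,\ 0<z\le T}\frac1z.
\]
Here are three examples.
\begin{enumerate}
\item[a)] Let $c=1$ and let $\log U$ be a sum of $\mu$ independent uniform variables on $[-1,1]$. Then $\varphi(t)=(\sin t/t)^\mu$, $\gamma=\mu$ and $H(T)\asymp\log(eT)$ for $T\ge1$.
\item[b)] Let $c=1$ and let $\log U$ have density $|u|e^{-|u|}/2$. Then $\varphi(t)=(1-t^2)/(1+t^2)^2$, $\mu=1$, $\gamma=2$ and $H$ is bounded.
\item[c)] Let $c=0$ and $g=\one_{(1/2,3/2)}$, a combination used in the simulations of \cite{BM}. Then $|\varphi(t)|=2|\sin(t\log(3)/2)/t|$. Thus \textbf{[G1]} fails, while \textbf{[G3]} holds with $\mu=\gamma=1$.
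\end{enumerate}
Define
\[
\nu:=2-1/\mu,\qquad T_k:=k^{1/(\gamma+\xi)},\qquad\kappa:=\nu(\gamma+\xi)-2\gamma.
\]
Then $k^\nu=T_k^{2\gamma+\kappa}$, and $\kappa-1$ has the sign of $\xi-\xi_*$.

\begin{proposition}\label{pro:geo}
Under \textbf{[G3]} we have, uniformly in $k\ge1$,
\[
\begin{array}{lll}
w(k)\asymp k^\nu T_k^{1-\kappa},\quad&d(k)\gtrsim T_k^{1-\kappa_+},\quad&\text{if }\xi<\xi_*,\\[2pt]
w(k)\asymp k^\nu H(T_k),&d(k)\asymp H(T_k),&\text{if }\xi=\xi_*,\\[2pt]
w(k)\asymp k^\nu,&d(k)\asymp1,&\text{if }\xi>\xi_*.
\end{array}
\]
\end{proposition}

Hence \eqref{eq:crit} holds exactly when $\xi<\xi_*$, or when $\xi=\xi_*$ and $\liminf_{T\to\infty}H(T)/\log T>0$. For $\xi>\xi_*$ the rule $\widehat k$ is inconsistent. The next question is whether any other estimator can do better.

\subsection{The price of choosing the ridge parameter}

For a class $\mathcal F$ of densities define
\[
\Pi_n(\mathcal F):=\inf_{\widehat f}\sup_{f\in\mathcal F}\frac{\E_f\|\widehat f-f\|^2_{x^{2c-1}}}{\sO_n(f)}.
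\]
The infimum runs over all estimators, not only those of ridge type. Let $c=1$. Then $\sO_n(f)\ge w(1)/n$, so a remainder $C/n$ would not change the order of $\Pi_n$. For $\alpha\in[0,1]$ and $L\ge1$ consider
\[
\mathbb T_\alpha(L):=\big\{f\in\IL^2(\IR_+,x):\ f\text{ is a density and }\IP_f(|\log X|>u)\le L(\log u)^{-\alpha}\text{ for all }u\ge e\big\}.
\]
The class $\mathbb T_0(L)$ consists of all densities in $\IL^2(\IR_+,x)$. Set
\[
\psi_n(\alpha):=\begin{cases}
1,&\xi<\xi_*,\\
\sup_{e\le T\le n}(\log T)^{1-\alpha}/H(T),&\xi=\xi_*,\\
(\log n)^{1-\alpha},&\xi>\xi_*.
\end{cases}
\]

\begin{theorem}[Lower bound over $\mathbb T_\alpha(L)$]\label{thm:low}
Let $c=1$ and assume \textbf{[G3]}. There is $L_g\ge1$ such that $\Pi_n(\mathbb T_\alpha(L))\gtrsim\psi_n(\alpha)$ for all $\alpha\in[0,1]$, all $L\ge L_g$ and all sufficiently large $n$.
\end{theorem}

The least favourable densities in Theorem~\ref{thm:low} change with $n$. Nearly the same loss occurs at one fixed density, which moreover belongs to every Mellin--Sobolev space.

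\begin{theorem}[Lower bound at a fixed density]\label{thm:fix}
Let $c=1$ and $\xi>\xi_*$, and assume \textbf{[G3]}. For every sequence of estimators $\widetilde f_n$ and every positive sequence $\varepsilon_n\to0$ there is a density $f$, with $\sM_1[f]$ compactly supported, such that
\[
\limsup_{n\to\infty}\frac{\E_f\|\widetilde f_n-f\|_x^2}{\varepsilon_n\log(n)\,\sO_n(f)}=\infty.
\]
\end{theorem}

\section{Data-driven method}\label{dd}

Assume \textbf{[G3]}. At a zero $z$ of $\varphi$ the variable $\widehat\sM_c(z)$ has mean zero, whatever $f$ is. It is therefore pure noise and may be subtracted from $\widehat\sM_c(t)$ at nearby $t$. The noise that remains comes mainly from observations with $|\log Y_j|$ of order $1/|t-z|$ or larger. We use this to build a pilot estimator, and then select the ridge estimator closest to it.

For $0\le m\le\lceil\log_2K_n\rceil$ let $k_m:=2^m\wedge K_n$, $w_m:=w(k_m)$ and $u_m:=k_m^{1/(4\mu)}$. Define
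\[
B_0:=\IR\setminus G_1,\qquad B_m:=G_{k_{m-1}}\setminus G_{k_m}\ \ (m\ge1),\qquad N_m:=\{t\in B_m:\operatorname{dist}(t,\sZ)\le u_m^{-2}\}.
\]
Let $z(t)$ be the zero nearest to $t$, the smaller one in case of a tie, and let $\chi>0$. If $c=1$, set
\[
W_m(t,y):=\frac{\one_{B_m}(t)}{\varphi(t)}\big(y^{it}-\one_{N_m}(t)y^{iz(t)}\big),\qquad
\widehat\eta_m^2:=\frac{\chi w_m}n\Big(1+\frac{(m+1)\widehat\tau_m}{d(k_m)}\Big),
\]
where $\widehat\tau_m$ is the proportion of observations with $|\log Y_j|>u_m$. If $c\ne1$, set
\begin{align*}
W_m(t,y)&:=\frac{\one_{B_m}(t)}{\varphi(t)}\,y^a\,\one_{\{y^a\le\sqrt n/\log n\}}\Big(y^{it}-\one_{N_m}(t)y^{iz(t)}\sum_{l=0}^{\mu-1}\frac{(i(t-z(t))\log y)^l}{l!}\Big),\\
\widehat\eta_m^2&:=\frac\chi n\Big((1+\widehat\sigma_c)w_m+e^{\sqrt{\log n}}\Big).
\end{align*}
In both cases let $\widetilde\theta_m:=n^{-1}\sum_jW_m(\cdot,Y_j)$ and
\begin{equation}\label{eq:rule}
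\check\theta:=\sum_m\widetilde\theta_m\one_{\{\|\widetilde\theta_m\|>2\widehat\eta_m\}},\qquad
\check k\in\operatorname*{arg\,min}_{k\in\sK_n}\|\rR_k\widehat\sM_c-\check\theta\|.
\end{equation}
The rule uses no information about $f$.

\begin{theorem}[Upper bound for $c=1$]\label{thm:up}
Let $c=1$ and assume \textbf{[G3]}. There is $\chi_0=\chi_0(g,\xi,r)$ such that for $\chi\ge\chi_0$ and every density $f\in\IL^2(\IR_+,x)$,
\[
\E_f\|\widehat f_{\check k}-f\|_x^2\le C\,\sO_n(f)\Big(1+\max_{k\in\sK_n}\frac{\log(ek)}{d(k)}\,\IP_f\big(|\log Y|>k^{1/(4\mu)}\big)\Big),
\]
where $C=C(g,\xi,r,\chi)$.
\end{theorem}

For each fixed $f$ the last factor is $o(\log n)$. By Theorem~\ref{thm:fix}, no smaller order can be guaranteed when $\xi>\xi_*$. Theorem~\ref{thm:low} is sharp as well.

\begin{corollary}[Exact order of the price]\label{cor:price}
Let $c=1$, $\alpha\in[0,1]$ and $L\ge L_g$, and assume \textbf{[G3]}. Then
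\[
\Pi_n(\mathbb T_\alpha(L))\asymp\psi_n(\alpha)\qquad\text{as }n\to\infty,
\]
with constants that may also depend on $L$. The estimator $\widehat f_{\check k}$ of Theorem~\ref{thm:up} attains this order for all $\alpha$ and $L$ simultaneously.
\end{corollary}

For instance, at $\xi=\xi_*$ the price over all densities is bounded in example a) and of order $\log n$ in example b). For $\xi>\xi_*$ it is bounded on $\mathbb T_\alpha(L)$ only if $\alpha=1$. By Markov's inequality, a bound on the iterated logarithmic moment $\E\log(e+|\log X|)$ suffices for this.

For $c\ne1$ let $\mathbb M_c(L)$ be the class of densities $f\in\IL^2(\IR_+,x^{2c-1})$ with $\E_f(X^{2a})\le L$ and $\E_f(X^a)\ge1/L$. Every density covered by Proposition~1 of \cite{BM} lies in one of these classes.

\begin{theorem}[Upper bound for $c\ne1$]\label{thm:c}
Let $c\ne1$ and assume \textbf{[G3]}. There is a numerical constant $\chi_0$ such that for $\chi\ge\chi_0$, every $L\ge1$, all $n\ge n_L$ and all $f\in\mathbb M_c(L)$,
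\[
\E_f\|\widehat f_{\check k}-f\|^2_{x^{2c-1}}\le C_L\,\sO_n(f).
\]
Here $n_L$ and $C_L$ depend only on $L,g,c,\xi,r,\chi$.
\end{theorem}

\section*{Conclusion}

For errors satisfying \textbf{[G3]}, the oracle inequality of \cite{BM} extends to all ridge exponents below $\xi_*$. Above $\xi_*$ a fixed share of the variance comes from the first zero of $\sM_c[g]$, and the Goldenshluger--Lepski rule is inconsistent for every choice of its constants. For $c\ne1$ this is a defect of the rule, which \eqref{eq:rule} repairs on $\mathbb M_c(L)$. For $c=1$ it is a property of the statistical problem, and the unavoidable loss is $\psi_n(\alpha)$. These lower bounds concern comparison with the oracle at every density of a class. They do not exclude adaptation to the minimax rates over Mellin--Sobolev ellipsoids. We have not determined exact constants, nor the price for zeros of unequal orders.

\appendix

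\section{Preliminary}

\begin{lemma}\label{lem:conc}
Let $W_1,\dots,W_n$ be i.i.d.\ in $\IL^2(\IR)$ with $\|W_1\|\le b$, $\E\|W_1\|^2\le v$ and $\E|\int hW_1|^2\le\lambda$ whenever $\|h\|\le1$. For $\vartheta\in\IL^2(\IR)$ put $S:=\|n^{-1}\sum_jW_j-\vartheta\|$. There is a numerical constant $C_0$ such that for $\ell\ge1$,
\[
\eta^2\ge C_0\Big(\|\E W_1-\vartheta\|^2+\frac{v+\lambda\ell}n+\frac{b^2\ell^2}{n^2}\Big)
\quad\Longrightarrow\quad\E(S^2\one_{\{S>\eta\}})\le5\eta^2e^{-\ell}.
\]
\end{lemma}

\begin{proof}
The variable $S_0:=\|n^{-1}\sum_jW_j-\E W_1\|$ is the supremum of a centred empirical process whose summands are bounded by $2b$ and have variance at most $\lambda$. Bousquet's form of Talagrand's inequality \cite{Bo} gives
\[
\IP\Big(S_0>\E S_0+\sqrt{2y(\lambda+4b\,\E S_0)/n}+2by/(3n)\Big)\le e^{-y},\qquad y>0.
\]
Use $\E S_0\le\sqrt{v/n}$ and $y=u\ell$ to obtain $\IP(S>u\eta)\le e^{-u\ell}$ for $u\ge1$, and integrate.
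\end{proof}

If $\widehat\tau$ is the average of $n$ i.i.d.\ variables in $[0,b]$ with mean $\tau$, the Chernoff bound gives $\IP(\widehat\tau<\tau-\sqrt{2b\tau\ell/n})\le e^{-\ell}$. Hence
\begin{equation}\label{eq:chern}
\IP(\tau>2\widehat\tau+2b\ell/n)\le e^{-\ell}.
\end{equation}

\begin{lemma}\label{lem:sieve}
Assume \textbf{[G2]}. For every finite complex measure $\mathfrak m$ and every $x>0$,
\[
\E\Big(U^{2a}\Big|\int(xU)^{it}\mathfrak m(dt)\Big|^2\Big)\lesssim\sum_j|\mathfrak m|(J_j)^2.
\]
Consequently $\E|\int h(t)F(t)Y^{a+it}dt|^2\lesssim\sigma_c\|F\|_*^2$ for $F\in\IL^2(\IR)$ and $\|h\|\le1$.
\end{lemma}

\begin{proof}
Let $Q(u):=\int e^{itu}\mathfrak m(dt)$. For every $u'\in\IR$,
\[
\int_0^1|Q(u'+u)|^2du\le2\int\frac{|Q(u'+u)|^2}{1+u^2}du\le2\pi\iint e^{-|t-t'|}|\mathfrak m|(dt)|\mathfrak m|(dt')\lesssim\sum_j|\mathfrak m|(J_j)^2.
\]
The expectation in the lemma equals $\int|Q(\log x+u)|^2q_c(u)du$. Split this integral over the $J_j$ and use \textbf{[G2]}. For the second claim, condition on $X$ and note that $\sum_j(\int_{J_j}|hF|)^2\le\|F\|_*^2$.
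\end{proof}

\section{Proofs of Section \ref{ot}}

\begin{proof}[Proof of Theorem \ref{thm:gl}]
\underline{Part (i).} Inserting $\widehat f_{k\wedge\widehat k}$ and using the definition of $\widehat k$ gives, for $k\in\sK_n$,
\[
\|\widehat f_{\widehat k}-f\|^2_{x^{2c-1}}\le3\|\widehat f_k-f\|^2_{x^{2c-1}}+6\widehat A(k)+6\chi_2\widehat V(k).
\]
Let $S_k:=\|\rR_k(\widehat\sM_c-\theta\varphi)\|$. For $k'>k$ we have $|\rR_{k'}-\rR_k|\le|\rR_{k'}|$ and $|(\rR_{k'}-\rR_k)\varphi|\le\one_{G_k}$. Since $w(k')\le n$ on $\sK_n$,
\[
\widehat A(k)\le\|\one_{G_k}\theta\|^2+\max_{k'\in\sK_n}(S_{k'}^2-\chi_1V(k'))_++\chi_1(\sigma_c-2\widehat\sigma_c)_+.
\]
Chebyshev's inequality yields $\E(\sigma_c-2\widehat\sigma_c)_+\le4\E(Y^{4a})/(n\sigma_c)$. It remains to show that the maximum has expectation $O(1/n)$.

Split each summand of $\widehat\sM_c$ according to whether $Y_j^a\le\beta:=\sqrt{n\sigma_c}/\log n$ or not, and centre both parts. This gives $S_k\le S_k'+S_k''$, where both terms are nondecreasing in $k$. We have
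\[
\E(S''_{K_n})^2\le\E(Y^{2a}\one_{\{Y^a>\beta\}})\le\beta^{-3}\E(Y^{5a})=O(1/n).
\]
Next, divide $\sK_n$ into the groups $\{k:2^j\le w(k)/w(1)<2^{j+1}\}$, $j\ge0$. For the largest element $k$ of a nonempty group, apply Lemma~\ref{lem:conc} to $S_k'$ with
\[
v=\sigma_cw(k),\qquad\lambda\asymp\sigma_cw(k)/d(k),\qquad b^2=\beta^2w(k),\qquad\ell=j+1.
\]
The value of $\lambda$ comes from Lemma~\ref{lem:sieve}. By \eqref{eq:crit}, $\ell\lesssim d(k)\wedge\log n$. Hence $\E((S_k')^2-CV(k))_+\lesssim\sigma_c2^je^{-j}/n$ for some $C=C(g,c,\xi,r)$. These bounds are summable in $j$, and $V$ varies by a factor of at most $2$ within a group. The claim follows with $\chi_0=4C$.

\underline{Part (ii).} Choose $k\to\infty$ along which $d(k)=o(\log w(k))$, or along which $d(k)$ is bounded if this is possible. Let $n:=\lceil w(k)\rceil$ and $K:=K_n$. Then $K\ge k$ and $w(K)\le w(k)+1$, so $d(K)\le2d(k)$. In this part, constants may depend on $f$ and $\chi_2$.

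Since $\widehat A(K)=0$,
\[
\|\widehat f_K-\widehat f_{\widehat k}\|^2_{x^{2c-1}}\le\widehat A(\widehat k)+\chi_1\widehat V(K)\le2\chi_2\widehat V(K)\le4\chi_2\widehat\sigma_c.
\]
Thus there is a constant $M$ such that $\|\widehat f_{\widehat k}-f\|_{x^{2c-1}}\ge1$ whenever $\widehat\sigma_c\le2\sigma_c$ and $\|\rR_K\widehat\sM_c\|\ge M$. The first of these events fails with probability $O(1/n)$.

Let $J$ be an interval $J_j$ attaining $\|\rR_K\|_*$. Fix $y_0>0$ with $\IP(|\log(Y/y_0)|\le1)>0$, and set
\[
\Xi_j:=\frac{Y_j^a}{\|\rR_K\|_*^2}\int_J|\rR_K(t)|^2(Y_j/y_0)^{it}dt.
\]
Then $|\Xi_j|\le Y_j^a$, and $|\Xi_j|\ge\cos(1/2)Y_j^a$ if $|\log(Y_j/y_0)|\le1$. By the Cauchy--Schwarz inequality,
\[
\|\rR_K\widehat\sM_c\|\ge\|\rR_K\|_*\Big|n^{-1}\sum_j\Xi_j\Big|,\qquad|\E\Xi_1|\le\|\theta\|/\|\rR_K\|_*.
\]
As $\|\rR_K\|_*^2\asymp n/d(K)\to\infty$, the real or the imaginary part of $\Xi_1$ has variance bounded away from zero. Its third absolute moment is bounded. The event $\|\rR_K\widehat\sM_c\|\ge M$ occurs if the centred average of that part exceeds $(M+\|\theta\|)/\|\rR_K\|_*$, which is $O(\sqrt{d(K)/n})$. The Berry--Esseen theorem now gives
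\[
\IP\big(\|\widehat f_{\widehat k}-f\|_{x^{2c-1}}\ge1\big)\ge e^{-Cd(K)}-Cn^{-1/2}.
\]
Both assertions follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:geo}]
Write $T=T_k$, and let $D(k)$ be $T^{1-\kappa}$, $H(T)$ or $1$ in the three cases. Separation of the zeros gives $H(AT)\le H(T)+C\log(eA)$ for $A,T\ge1$, and
\begin{equation}\label{eq:s}
\int_{J_j}s(t)^{-2\mu}\one_{\{s(t)\ge\delta\}}dt\lesssim\delta^{1-2\mu},\qquad\delta>0.
\end{equation}
On $J_j\setminus G_k$ we have $1\ge s(t)\gtrsim(\br j^{\gamma+\xi}/k)^{1/\mu}$. So this set is empty unless $\br j\lesssim T$, and \eqref{eq:s} yields
\begin{equation}\label{eq:local}
\int_{J_j\setminus G_k}|\varphi|^{-2}\lesssim k^\nu\br j^{-\kappa}.
\end{equation}
If no zero lies within distance $1$ of $J_j$, this integral is also $\lesssim\br j^{2\gamma}$. Since $T^{2\gamma+1}=k^\nu T^{1-\kappa}$, we obtain
\[
\|\one_{\IR\setminus G_k}/\varphi\|^2\lesssim k^\nu D(k),\qquad\|\one_{\IR\setminus G_k}/\varphi\|_*^2\lesssim k^\nu T^{(-\kappa)_+}.
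\]
Replacing $k$ by $2^lk$ multiplies the right-hand sides by at most $C(1+l)2^{l\max(\nu,(2\gamma+1)/(\gamma+\xi))}$. The maximum in the exponent is less than $2(r+2)$, because the integrability condition on $\xi$ and $r$ forces $\gamma(r+1)+\xi(r+2)>1$. Since
\[
|\rR_k|^2\lesssim\sum_{l\ge0}4^{-l(r+2)}|\varphi|^{-2}\one_{\IR\setminus G_{2^lk}},
\]
the same two upper bounds hold for $\|\rR_k\|^2$ and $\|\rR_k\|_*^2$.

For the lower bounds we may take $k$ large, because $\rR_1\neq0$. Fix $A$ large and then $\varepsilon$ small. For each positive zero $z$ with $\br z\le\varepsilon T$, consider the interval $z+A(\br z^{\gamma+\xi}/k)^{1/\mu}[1,3]$. Its points have $z$ as their nearest zero and lie outside $G_k$. It therefore contributes $\gtrsim k^\nu\br z^{-\kappa}$ to $w(k)$. Taking $z=\zeta$ also shows that $\|\rR_k\|_*^2\gtrsim k^\nu$. The points $|t|\le\varepsilon T$ at which $s(t)$ exceeds a small fixed constant lie outside $G_k$ and contribute $\gtrsim T^{2\gamma+1}$. Hence $w(k)\gtrsim k^\nu D(k)$, and all claims follow.
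\end{proof}

If $\xi\ge\xi_*$, then for each fixed $\beta>0$ Proposition~\ref{pro:geo} gives
\begin{equation}\label{eq:psi}
\max_{k\in\mathbb N,\ k\le n^\beta}\frac{(\log ek)^{1-\alpha}}{d(k)}\asymp\psi_n(\alpha),
\end{equation}
with constants depending also on $\beta$. Indeed, $H$ is nondecreasing and $H(2T)\lesssim H(T)$, and replacing $T$ by $T^{1/A}$ with $A\ge1$ decreases $(\log T)^{1-\alpha}/H(T)$ by a factor of at most $A$.

For the lower bounds let $c=1$. We identify $f$ with the density $p(u)=e^uf(e^u)$ of $\log X$. Then $\|f\|_x=\|p\|$, and $\theta(t)=\int e^{itu}p(u)du=:p^{\rm ft}(t)$. The density of $\log Y$ is the additive convolution $p\star q_1$. Let
\[
\rho(u):=\frac{1-\cos u}{2\pi u^2}+\frac{1+\cos u}{2\pi(u-\pi)^2},\qquad\rho_\delta(u):=\delta\rho(\delta u).
\]
The function $\rho$ is a density, $\rho(u)\asymp(1+u^2)^{-1}$, and $\rho^{\rm ft}(t)=(1-|t|)_+(1+e^{i\pi t})/2$ is Lipschitz and supported in $[-1,1]$.

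Fix $A\ge1$ large and put $\delta_k:=Ak^{-1/\mu}$. By \textbf{[G3]} there is an integer $k_*\ge3$ such that for all $k\ge k_*$ we have $3\delta_k\le1\wedge\zeta$, and $G_k$ meets neither $[-\zeta/2,\zeta/2]$ nor $\pm[\zeta+\delta_k,\zeta+3\delta_k]$. If $\xi\ge\xi_*$, we may also assume that $w(k)\le k^4$ for $k\ge k_*$.

Consider two square integrable densities $p_0,p_1$ with $p_0>0$, and let $\Gamma:=\int((p_1-p_0)\star q_1)^2/(p_0\star q_1)$. Every estimator $\widehat p$ satisfies
\begin{equation}\label{eq:two}
\E_{p_1}\|\widehat p-p_1\|^2\ge\frac{\|p_1-p_0\|^2}8\qquad\text{or}\qquad\E_{p_0}\|\widehat p-p_0\|^2\ge\frac{\|p_1-p_0\|^2}{16}\,e^{-n\Gamma}.
\end{equation}
Indeed, if the first inequality fails, the event $E:=\{\|\widehat p-p_0\|\ge\|p_1-p_0\|/2\}$ has $\IP_{p_1}(E)\ge1/2$ by Markov's inequality. The second then follows from the Cauchy--Schwarz bound $\IP_{p_1}(E)^2\le(1+\Gamma)^n\IP_{p_0}(E)$.

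\begin{lemma}\label{lem:pert}
Let $c=1$ and assume \textbf{[G3]}. Let $k\ge k_*$, $n\ge k^4$ and $1/\log k\le\tau\le1$. There is a real function $\Delta$ such that
\[
|\Delta|\le\tau\rho_{\delta_k},\qquad\int\Delta=0,\qquad\operatorname{supp}\Delta^{\rm ft}\subset[-2\zeta,2\zeta]\setminus G_k,\qquad\|\Delta\|^2\asymp\frac{\tau k^\nu\log k}n.
\]
Moreover, for every density $p_0\ge\tau\rho_{\delta_k}$ and $p_1:=p_0+\Delta$ we have $e^{-n\Gamma}\ge k^{-1/4}$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_k$ and put
\[
\Delta(u):=\epsilon\,\rho_\delta(u)\cos((\zeta+2\delta)u),\qquad\epsilon^2:=c_0\tau k^2\log(k)/n,
\]
with a small constant $c_0\le1$. Then $\epsilon\le\tau$, because $k^2\log(k)/n\le1/\log k$. The transform $\Delta^{\rm ft}$ is supported in $\pm[\zeta+\delta,\zeta+3\delta]$, and $\|\Delta\|^2=\epsilon^2\delta\|\rho\|^2/2$. This proves the four displayed properties.

On this support, $|\Delta^{\rm ft}|+\delta|(\Delta^{\rm ft})'|\lesssim\epsilon$ almost everywhere, and Taylor's formula at $\pm\zeta$ gives $|\varphi|+\delta|\varphi'|\lesssim\delta^\mu$. Since $q_1$ puts mass at least $1/2$ on a fixed bounded interval, $(p_0\star q_1)(u)\gtrsim\tau\delta/(1+\delta^2u^2)$. Plancherel's identity yields
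\[
\Gamma\lesssim\frac1{\tau\delta}\int\Big(|\Delta^{\rm ft}\varphi|^2+\delta^2|(\Delta^{\rm ft}\varphi)'|^2\Big)\lesssim\frac{\epsilon^2\delta^{2\mu}}\tau\lesssim\frac{c_0\log k}n.
\]
It remains to choose $c_0$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $n$ be so large that $k_*\in\sK_n$. A density whose transform is supported in $[-\zeta/2,\zeta/2]$ has $\sO_n\le w(k_*)/n\lesssim1/n$.

First take $p_0=\rho_{\zeta/2}$ and $p_1=(1-n^{-1/2})p_0+n^{-1/2}\rho_{\zeta/4}$. Both lie in $\mathbb T_\alpha(L_g)$ for $L_g$ large, and $\Gamma\lesssim1/n\asymp\|p_1-p_0\|^2$. By \eqref{eq:two}, $\Pi_n\gtrsim1$. This settles the case $\xi<\xi_*$.

Now let $\xi\ge\xi_*$, let $k$ be an integer with $k_*\le k\le n^{1/4}$, and put $\tau:=(\log k)^{-\alpha}$. With $\Delta$ from Lemma~\ref{lem:pert} take
\[
p_0:=(1-\tau)\rho_{\zeta/2}+\tau\rho_{\delta_k},\qquad p_1:=p_0+\Delta.
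\]
Since $\delta_k\ge1/k$, under either density
\[
\IP(|\log X|>u)\le C_g\big(u^{-1}+\tau\min(1,k/u)\big).
\]
For $e\le u\le k^2$ we have $\tau\le2(\log u)^{-\alpha}$, and for $u>k^2$ we have $k/u\le u^{-1/2}$. So both densities lie in $\mathbb T_\alpha(L_g)$ for $L_g$ large.

Furthermore $\sO_n(p_0)\lesssim1/n$ and, by Proposition~\ref{pro:geo}, $\sO_n(p_1)\le w(k)/n\asymp k^\nu d(k)/n$. The two alternatives in \eqref{eq:two} give
\[
\Pi_n\gtrsim\tau\log(k)\min\big(1/d(k),\,k^{\nu-1/4}\big)=\frac{(\log k)^{1-\alpha}}{d(k)}.
\]
Maximise over $k$ and use \eqref{eq:psi}. The values $k<k_*$ are covered by $\Pi_n\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fix}]
In this proof, $k_*=k_0<k_1<\dots$ denotes a rapidly increasing sequence of integers. Put $n_j:=k_j^4$ and $\tau_j:=2^{-j}$. Let $\Delta_j$ be given by Lemma~\ref{lem:pert} for $(k_j,n_j,\tau_j)$. We choose $k_j$ inductively, so large that
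\[
\tau_j\ge1/\log k_j,\qquad\varepsilon_{n_j}\le4^{-j},\qquad w(k_{j-1})\le k_j^{1/2},\qquad\|\Delta_j\|\le2^{-j}n_{j-1}^{-1/2}.
\]
For $\omega\in\{0,1\}^{\mathbb N}$ put $p_\omega:=\sum_{j\ge1}(\tau_j\rho_{\delta_{k_j}}+\omega_j\Delta_j)$. Every summand is nonnegative, so $p_\omega$ is a density. Its transform is supported in $[-2\zeta,2\zeta]$.

Since $\sum_{l>j}\|\Delta_l\|\le n_j^{-1/2}$, the choice $k=k_j$ gives $\sO_{n_j}(p_\omega)\lesssim k_j^\nu/n_j$. If $\omega_j=0$, the choice $k=k_{j-1}$ gives $\sO_{n_j}(p_\omega)\lesssim k_j^{1/2}/n_j$. Apply \eqref{eq:two} and Lemma~\ref{lem:pert} to two sequences $\omega$ which differ only in coordinate $j$. For at least one of them, the risk of $\widetilde f_{n_j}$ is at least $c_1 2^{-j}\log(n_j)\,\sO_{n_j}(p_\omega)$, where $c_1>0$ does not depend on $j$ or $\omega$.

For each $j$ this inequality therefore holds on a set of $\omega$ of probability at least $1/2$ under fair coin tossing. By Fatou's lemma, some $\omega$ satisfies it for infinitely many $j$. As $\varepsilon_{n_j}\le4^{-j}$, the corresponding density has the required property.
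\end{proof}

\section{Proofs of Section \ref{dd}}

We begin with three facts used for both theorems. Put $\theta_m:=\one_{B_m}\theta$ and $S_m:=\|\widetilde\theta_m-\theta_m\|$. Since $w(k)\gtrsim k$, we have $K_n\lesssim n$, and there are $O(\log n)$ blocks.

\paragraph{Thresholding} If $S_m\le\widehat\eta_m$, the error of the $m$th term of $\check\theta$ has norm at most $3\min(\|\theta_m\|,\widehat\eta_m)$, whether the term is kept or discarded. Otherwise it has norm at most $3S_m$. Suppose that deterministic numbers $\eta_m$ and $\ell_m$ satisfy
\begin{equation}\label{eq:need}
\E(S_m^2\one_{\{S_m>\eta_m\}})\le5\eta_m^2e^{-\ell_m},\qquad\IP(\widehat\eta_m<\eta_m)\le e^{-\ell_m}.
\end{equation}
Then the mean squared error of this term is at most $9\min(\|\theta_m\|^2,\E\widehat\eta_m^2)+54\eta_m^2e^{-\ell_m}$.

\paragraph{Summation} For $k\in\sK_n$ let $m(k)$ be the least $m$ with $k_m\ge k$. The set $G_{K_n}$ and the blocks with $m>m(k)$ are contained in $G_k$. By the definition of $\check k$,
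\[
\|\rR_{\check k}\widehat\sM_c-\theta\|\le\|\rR_k\widehat\sM_c-\theta\|+2\|\check\theta-\theta\|.
\]
Thus \eqref{eq:need} implies, for every $k\in\sK_n$,
\begin{equation}\label{eq:sum}
\E_f\|\widehat f_{\check k}-f\|^2_{x^{2c-1}}\lesssim\|\one_{G_k}\theta\|^2+V(k)+\sum_{m\le m(k)}\E\widehat\eta_m^2+\sum_m\eta_m^2e^{-\ell_m}.
\end{equation}
Proposition~\ref{pro:geo} and $k_{m(k)}\le2k$ give $\sum_{m\le m(k)}w_m\lesssim w(k)$.

\paragraph{Frequencies away from the zeros} Write $T=T_{k_m}$. By \eqref{eq:s} and \eqref{eq:local}, the integral of $|\varphi|^{-2}$ over $J_j\cap(B_m\setminus N_m)$ is
\[
\lesssim\min\big(\br j^{2\gamma}k_m^{\nu/2},\ k_m^\nu\br j^{-\kappa}\big),
\]
and it vanishes unless $\br j\lesssim T$. Use the first bound for $\br j\le\sqrt T$ and the second otherwise. In both cases the result is $\lesssim T^{2\gamma+\kappa_+/2}$. Since $w_m\gtrsim T^{2\gamma+\max(1,\kappa)}$, we conclude that
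\begin{equation}\label{eq:far}
\|\one_{B_m\setminus N_m}/\varphi\|_*^2\lesssim w_mT^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:up}]
We have $\E(Y^{iz})=0$ for $z\in\sZ$, so $\E W_m(\cdot,Y)=\theta_m$. Also $\|W_m(\cdot,y)\|^2\le4w_m$. To bound the quantity $\lambda$ of Lemma~\ref{lem:conc}, fix $\|h\|\le1$. By Lemma~\ref{lem:sieve} and \eqref{eq:far}, the frequencies in $B_m\setminus N_m$ contribute $\lesssim w_mT_{k_m}^{-1/2}$. It remains to bound $\E|Q(Y)|^2$ for
\[
Q(y):=\int_{N_m}\frac{h(t)}{\varphi(t)}\big(y^{it}-y^{iz(t)}\big)dt.
\]
We condition on $X=x$ and give two bounds. First, $|t-z(t)|\le u_m^{-2}$ on $N_m$ and $|e^{iu}-1|^2\le2|u|$. Since $\E|\log U|<\infty$, this gives
\[
\E|Q(xU)|^2\lesssim w_mu_m^{-2}(1+|\log x|).
\]
Second, $Q(y)=\int y^{it}\mathfrak m(dt)$, where $\mathfrak m$ is the difference between $\one_{N_m}(h/\varphi)\,dt$ and its image under $t\mapsto z(t)$. This map moves points of $N_m$ by at most $1$. Lemma~\ref{lem:sieve} therefore gives
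\[
\E|Q(xU)|^2\lesssim\|\rR_{k_m}\|_*^2=w_m/d(k_m).
\]
Let $\bar u$ be a median of $|\log U|$ and $\tau_m:=\IP(|\log Y|>u_m)$. By independence, $\IP(|\log X|>u_m+\bar u)\le2\tau_m$. Using the second bound on this event and the first on its complement, we obtain
\[
\lambda\lesssim w_m\big(T_{k_m}^{-1/2}+u_m^{-1}+\tau_m/d(k_m)\big).
\]

Take $\ell_m:=m+\log(e+w_m)$, so that $\ell_m\asymp m+1\lesssim\log n$. The first two terms in the last bracket decay geometrically in $m$. By Lemma~\ref{lem:conc}, the first part of \eqref{eq:need} holds with
\[
\eta_m^2:=C\frac{w_m}n\Big(1+\frac{(m+1)\tau_m}{d(k_m)}\Big)
\]
for a suitable $C=C(g,\xi,r)$. Since $(m+1)\ell_m/n\lesssim1$, inequality \eqref{eq:chern} gives the second part for $\chi\ge\chi_0$. Finally,
\[
\E\widehat\eta_m^2=\frac\chi C\,\eta_m^2,\qquad\sum_m\eta_m^2e^{-\ell_m}\lesssim\frac1n\sum_m(m+1)e^{-m}\lesssim\sO_n(f).
\]
Insert these bounds in \eqref{eq:sum} and minimise over $k$.
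\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:price}]
For $f\in\mathbb T_\alpha(L)$ and $u\ge1$,
\[
\IP(|\log Y|>u)\le\IP(|\log X|>u/2)+2\E|\log U|/u\lesssim L(\log eu)^{-\alpha}.
\]
Insert this in Theorem~\ref{thm:up}. For $\xi<\xi_*$ use Proposition~\ref{pro:geo}, and for $\xi\ge\xi_*$ use \eqref{eq:psi} and $K_n\lesssim n$. The lower bound is Theorem~\ref{thm:low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:c}]
In this proof the constants in $\lesssim$ may also depend on $L$ and $\chi$. In particular $\sigma_c\asymp1$. Put $T=T_{k_m}$, $\beta:=\sqrt n/\log n$ and $\sigma':=\E(Y^{2a}\one_{\{Y^a\le\beta\}})$.

Since $a\ne0$, we have $y^a|\log y|^l\lesssim1+y^{2a}$ for $l\le\mu$. Hence
\[
\E\big(Y^{a+iz}(i\log Y)^l\big)=(\theta\varphi)^{(l)}(z)=0,\qquad z\in\sZ,\ l<\mu.
\]
Without the truncation at $\beta$, the mean of $W_m(\cdot,Y)$ would therefore be $\theta_m$. We bound the quantities of Lemma~\ref{lem:conc} separately on the two parts of $B_m$.

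On $B_m\setminus N_m$ we may take $v=\sigma'w_m$ and $b^2=\beta^2w_m$. Lemma~\ref{lem:sieve} and \eqref{eq:far} give $\lambda\lesssim w_mT^{-1/2}$, with or without truncation. By the Cauchy--Schwarz inequality, the squared norm of the bias is
\[
\lesssim w_mT^{-1/2}\,\IP(Y^a>\beta)\lesssim w_mT^{-1/2}(\log n)^2/n.
\]

On $N_m$ we have $\br t^{\gamma+\xi}\lesssim k_ms(t)^\mu\le\sqrt{k_m}$, so $\br t\lesssim\sqrt T$. The bracket in the definition of $W_m$ is a Taylor remainder of modulus at most $s(t)^\mu|\log y|^\mu$. With or without truncation,
\[
\|\one_{N_m}W_m(\cdot,y)\|^2\lesssim T^{\gamma+1/2}y^{2a}|\log y|^{2\mu}\lesssim\sqrt{w_m}\,y^{2a}|\log y|^{2\mu}.
\]
If $y^a\le\beta$, then $y^a|\log y|^\mu\lesssim(1+y^a)(\log n)^\mu$. Thus on $N_m$ we may take $v=\lambda\lesssim\sqrt{w_m}(\log n)^{2\mu}$ and $b^2\lesssim\sqrt{w_m}\beta^2(\log n)^{2\mu}$. Moreover $\E(Y^a|\log Y|^\mu\one_{\{Y^a>\beta\}})\lesssim(\log n)^\mu/\beta$, so the squared norm of the bias is $\lesssim\sqrt{w_m}(\log n)^{2\mu+2}/n$.

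Take $\ell_m:=2\log n$. Combining the two parts, we see that the first half of \eqref{eq:need} holds whenever
\[
n\eta_m^2\ge C_*(1+\sigma')w_m+C\big(w_mT^{-1/2}(\log n)^2+\sqrt{w_m}(\log n)^{2\mu+2}\big),
\]
where $C_*$ is numerical and $C$ may depend on $L$. By Proposition~\ref{pro:geo}, $w_m$ is bounded by a constant times a fixed power of $T$. Distinguishing $T\ge(\log n)^6$ from $T<(\log n)^6$ shows that the last bracket is $\lesssim w_m/\log n+(\log n)^A$ for a fixed $A$. For $n\ge n_L$ we may therefore take
\[
n\eta_m^2:=(C_*+1)(1+\sigma')w_m+e^{\sqrt{\log n}}.
\]
By \eqref{eq:chern}, $\sigma'\le2\widehat\sigma_c+4/\log n$ with probability at least $1-e^{-\ell_m}$. This gives the second half of \eqref{eq:need} for a numerical $\chi_0$. Now \eqref{eq:sum} yields
\begin{equation}\label{eq:rem}
\E_f\|\widehat f_{\check k}-f\|^2_{x^{2c-1}}\lesssim\sO_n(f)+n^{-1}e^{\sqrt{\log n}}\log n.
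\end{equation}

It remains to absorb the remainder. For $f\in\mathbb M_c(L)$, the function $\theta$ extends analytically to the strip $|\operatorname{Im}t|<|a|$. It is bounded there by $1+L$, and $\theta(0)\ge1/L$. There are $l_0\in\mathbb N$ and $\varepsilon_0>0$, independent of $f$, with
\[
\max_{l\le l_0}|\theta^{(l)}(\zeta)|\ge\varepsilon_0.
\]
Otherwise Montel's theorem would give an analytic limit which vanishes to infinite order at $\zeta$ but does not vanish at $0$. Taylor's formula and the equivalence of norms on polynomials of degree at most $l_0$ then give $\int_{\zeta-\delta}^{\zeta+\delta}|\theta|^2\gtrsim\delta^{2l_0+1}$ for all small $\delta$, uniformly in $f$. By \textbf{[G3]}, the set $G_k$ contains such an interval with $\delta\asymp k^{-1/\mu}$. Since $w(k)\gtrsim k$,
\[
\sO_n(f)\gtrsim\inf_{k\ge1}\big(k^{-(2l_0+1)}+k/n\big)\gtrsim n^{-1+1/(2l_0+2)}.
\]
This dominates the remainder in \eqref{eq:rem}.
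\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} D. Belomestny, A. Goldenshluger, Density deconvolution under general assumptions on the distribution of measurement errors, Ann. Statist. 49 (2021) 615--649.

\bibitem{Bo} O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, C. R. Math. Acad. Sci. Paris 334 (2002) 495--500.

\bibitem{BM} S. Brenner Miguel, Multiplicative deconvolution estimator based on a ridge approach, arXiv:2108.01523 (2021).

\bibitem{BCJ} S. Brenner Miguel, F. Comte, J. Johannes, Spectral cut-off regularisation for density estimation under multiplicative measurement errors, arXiv:2009.10547 (2020).

\bibitem{BL} L. D. Brown, M. G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24 (1996) 2524--2535.

\bibitem{CGLT} L. Cavalier, Y. Golubev, O. Lepski, A. Tsybakov, Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems, Theory Probab. Appl. 48 (2004) 426--446.

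\bibitem{CRT} F. Comte, Y. Rozenholc, M.-L. Taupin, Penalized contrast estimator for adaptive density deconvolution, Canad. J. Statist. 34 (2006) 431--452.

\bibitem{Ga} P. X. Gallagher, A large sieve density estimate near $\sigma=1$, Invent. Math. 11 (1970) 329--339.

\bibitem{GK} A. Goldenshluger, T. Kim, Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation, arXiv:2101.02491 (2021).

\bibitem{HM} P. Hall, A. Meister, A ridge-parameter approach to deconvolution, Ann. Statist. 35 (2007) 1535--1558.

\bibitem{LM} C. Lacour, P. Massart, Minimal penalty for Goldenshluger--Lepski method, arXiv:1503.00946 (2015).

\bibitem{Le} O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990) 454--466.

\bibitem{Me} A. Meister, Deconvolution from Fourier-oscillating error densities under decay and smoothness restrictions, Inverse Problems 24 (2008) 015003.

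\bibitem{Ts} A. B. Tsybakov, On the best rate of adaptive estimation in some inverse problems, C. R. Acad. Sci. Paris S\'er. I Math. 330 (2000) 835--840.

\end{thebibliography}
\end{document}
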